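# Optimal Selective Sampling for Streaming Decision Trees under Every Splitting Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming decision tree learners choose their splits by estimating an impurity criterion. De Rosa derived confidence intervals for the entropy, the Gini index and the Kearns–Mansour index, and left two questions open: how many labels can be saved, and whether the analysis extends beyond i.i.d. streams. We answer both for the task of finding a split, or a whole tree, of nearly minimal impurity. For every symmetric concave criterion, one explicit quantity gives the leading term of the minimax number of labels. The upper bound is achieved in one pass over an arbitrary sequence of examples. The lower bound holds for i.i.d. data, even when the learner may query any point it likes. The three classical criteria turn out to be very different. If the best tree has error $\nu$, the fraction of labels needed to retain the guarantee of full sampling is of order $\nu$ for the Gini index, $1/\ln^2(1/\nu)$ for the entropy, and $1$ for the Kearns–Mansour index. In general, this fraction vanishes with $\nu$ if and only if the criterion satisfies $\Phi(2p)/\Phi(p)\to2$ as $p\to0$.

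## I. Introduction

In many data streams instances are cheap, while each label requires the work of an annotator. Incremental tree learners such as the Hoeffding tree [2] spend their labels on a single operation: comparing candidate splits until one of them is known to be nearly the best.

De Rosa [1] analyzed this operation for three criteria. After $m$ labeled i.i.d. examples, all three confidence intervals have width about $1/\sqrt m$. That paper also proposes a selective sampling strategy. Its conclusions point out that nothing is known about the achievable savings, or about more general data sources.

We show that the answer depends strongly on the criterion. Suppose that some tree in a family $\mathcal T$ has classification error at most $\nu$, and that we want a tree whose impurity is within $\tau\le\nu/4$ of the minimum over $\mathcal T$. Choosing a split is the case of two-leaf trees. Table I gives the minimax number of labels, omitting a factor that measures the complexity of $\mathcal T$.

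**Table I.** Labels needed at noise level $\nu$ and accuracy $\tau$.

| Criterion | Full sampling | Selective sampling | Query rate as $\tau\to0$ |
|---|---|---|---|
| Gini | $\nu/\tau^2$ | $\nu^2/\tau^2+1/\tau$ | $\nu$ |
| Entropy | $\nu\ln^2(1/\nu)/\tau^2$ | $\nu/\tau^2+\ln(1/\tau)/\tau$ | $1/\ln^2(1/\nu)$ |
| Kearns–Mansour | $1/\tau^2$ | $1/\tau^2$ | $1$ |

The three rows are instances of one formula, valid for every symmetric concave criterion with no smoothness assumption. Our algorithm attains it on arbitrary streams, where it competes with the batch learner that sees every label. On i.i.d. streams it needs, in the leading term, no more examples than a fully supervised learner.

Section II reviews earlier results and Section III defines the complexity of a criterion. Section IV presents the sampler and its confidence bound, and Section V the lower bounds. Section VI derives Table I and characterizes the criteria that allow savings. Section VII applies the sampler to incremental tree growth, and Section VIII concludes. Proofs of the theorems are in the appendices.

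## II. Related Work

Confidence bounds for splits under full sampling were studied in [1]–[3]. Amoukou et al. [4] give anytime-valid tests, on general streams, of whether a split improves on its parent. Ta and Vu [5] nearly determine the memory needed to approximate the best Gini split on an arbitrary stream. These analyses use every label.

The labeling strategies of [1] and [6] set the query probability from statistics of the current leaf, without using the position of the instance inside it. Theorem 3(b) shows that, for choosing a split, such strategies need as many labels as full sampling in the worst case.

Label complexity is better understood for the classification error. Soltani Moakhar et al. [7] obtain polylogarithmic bounds for trees on grid-like data. For general classes and i.i.d. data, a lower bound of order $\nu^2/\tau^2$ is due to [8], [9], and Hanneke [10] matched it without a disagreement coefficient. Our formula gives this known order for $\Phi(p)=\min\{p,1-p\}$. Importance-weighted active learning [9] covers bounded losses, with bounds that involve a disagreement coefficient. The losses behind the entropy and the Kearns–Mansour index are unbounded, and Table I shows that the factor-$\nu$ saving of [10] fails for both.

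Several of our tools come from earlier work:

- We use importance weighting as in [9].
- Huang et al. [11] choose query probabilities to satisfy variance constraints.
- Castro et al. [12] query adversarial sequences with probability equal to a floor plus a weighted disagreement among experts. Our rule has this form, with weights that track variances.
- The weight update is the Prod update of [13].
- The representation of a concave criterion by its tangent lines is classical [14].

What is new is the complexity measure of Section III, the decomposition of a criterion that attains it, and the lower bounds for every criterion.

## III. Batch Trees and Splitting Criteria

Labels are binary. A *criterion* is a continuous concave function $\Phi:[0,1]\to[0,\infty)$, not identically zero, with $\Phi(0)=0$ and $\Phi(p)=\Phi(1-p)$. It is nondecreasing on $[0,\frac12]$, and
$$s(p)=\Phi(p)/p$$
is nonincreasing on $(0,1]$.

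Let $\mathcal T$ be a finite family of trees with at most $k$ leaves each. Under a distribution $P$, the impurity of $T$ is
$$\Phi_T=\sum_{i\text{ leaf of }T}P(X\to i)\,\Phi\bigl(P(Y=1\mid X\to i)\bigr).$$
We use the same subscript notation for other functions on $[0,1]$. A tree is *$\varepsilon$-optimal* if its impurity is within $\varepsilon$ of the minimum over $\mathcal T$. The *noise* of $P$ is the least classification error of a tree in $\mathcal T$, over all labelings of its leaves. For a fixed sequence of examples, these notions refer to its empirical distribution.

Fix $\nu\in(0,\frac12]$ and $\tau\in(0,\Phi(\nu)]$. Write $s=s(\nu)$, and let $u\le\nu$ be the smallest solution of $\Phi(u)=\tau$.

> **Definition 1.** Let $\Gamma(0)=0$ and $\Gamma(p)=\min\{p,\nu\}\,|s(p)-s(\nu)|$ for $p\in(0,1]$. Set
> $$\sigma^2=\sup_{p:\ \Gamma(p)\ge\tau}\frac{\Gamma(p)^2}{p},\qquad \Lambda=\frac{\sigma^2}{\tau^2}+\frac1u,$$
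> $$\sigma_{\rm full}^2=\max\Bigl\{\sigma^2,\frac{\Phi(\nu)^2}{\nu}\Bigr\},\qquad \Lambda_{\rm full}=\frac{\sigma_{\rm full}^2}{\tau^2}+\frac1u .$$

The supremum is over a nonempty set because $\Gamma(1)=\Phi(\nu)$.

The definition has a simple interpretation. A leaf with minority fraction $p$ pays $s(p)$ per unit of minority mass, and it can hold about $\min\{p,\nu\}$ of that mass. So $\Gamma(p)$ is the impurity at stake when the mass is moved to a leaf with the typical fraction $\nu$. Resolving this stake to accuracy $\tau$ takes $(\Gamma(p)/\tau)^2$ minority examples, and each of them costs $1/p$ labels.

Put $S=\tau\sqrt\Lambda$. Directly from the definitions,
$$\Gamma(p)\le S\sqrt p\quad(u\le p\le1),\qquad \nu s\le S,\qquad \frac1\nu\le\frac s\tau\le\frac1u\le\Lambda. \tag{1}$$
By symmetry and Jensen's inequality, a tree with error $\varepsilon$ has impurity at most $\Phi(\varepsilon)$. Hence, for $j\in\{1,2\}$,
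$$\text{noise}\le j\nu\quad\Longrightarrow\quad\min_T\Phi_T\le j\,\Phi(\nu). \tag{2}$$

Throughout, $c$, $C$ and the constants hidden in $O(\cdot)$ and $\asymp$ are universal. In particular they do not depend on $\Phi$.

## IV. Confidence Bound under Selective Sampling

### A. Decomposition of the criterion

For $a\in(0,\frac12]$, let $\Phi^{(a)}(p)=\min\{\Phi(p),\,s(a)p,\,s(a)(1-p)\}$. This is $\Phi$ with its two ends replaced by chords. Define
$$\bar\Phi=\Phi^{(\nu)},\qquad \Xi=\Phi^{(u)}-\Phi^{(\nu)},\qquad\text{so that}\qquad 0\le\Phi-\bar\Phi-\Xi\le\tau. \tag{3}$$

The part $\Xi$ involves only very pure leaves, and we estimate it from a uniform sample. The part $\bar\Phi$ is concave and $s$-Lipschitz. With $\omega(g)=\max_p\{\bar\Phi(p)-gp\}$,
$$\bar\Phi(p)=\min_{|g|\le s}\{\omega(g)+gp\}, \tag{4}$$
and the minimum is attained at a supergradient.

To estimate $\bar\Phi_T$, we run a reference predictor $\hat y_t$ and track its mistakes $z_t=\mathbb I\{\hat y_t\ne y_t\}$. We subtract the same amount $s$ per mistake from every tree. This leaves comparisons between trees unchanged and reduces the variance.

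### B. The sampler

Let
$$R=\lceil\tfrac12\log_2(1/\nu)\rceil,\qquad M=|\mathcal T|(2R+2)^{2k},\qquad L=\ln(4M/\delta).$$
If the stream length satisfies $m\le L\Lambda$, the sampler queries every label and returns the exact impurities. Otherwise it uses the parameters
$$r=\frac{Ls}{\tau m},\quad K=34\nu m,\quad \rho=\frac{201\,mS^2}{\nu s^2},\quad \mu=\frac{r^2K}{L},\quad \lambda=\frac L\rho .$$
By (1), $L/(\nu m)\le r\le1$ and $\lambda\le\frac12$.

A *cell* of $T$ is a pair $(i,b)$, where $i$ is a leaf and $b\in\{0,1\}$. Example $t$ lies in this cell if $x_t\to i$ and $\hat y_t=b$. An *expert* $e$ consists of a tree together with a value in $\{\pm2^{-j}:0\le j\le R\}$ for each of its cells. We write $f_t(e)$ for the value of the cell containing example $t$. There are at most $M$ experts, to which we add a null expert with $f_t\equiv0$.

**Algorithm 1 (selective impurity estimation).** All random choices use independent coins.

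1. Draw $\lceil L\Lambda\rceil$ positions uniformly from $\{1,\dots,m\}$, with replacement. Query them when they arrive. They form the *uniform sample*.
2. Give every expert weight $1$. For $t=1,\dots,m$:
   - Compute $\hat y_t$ by Weighted Majority [15], with factor $\frac12$, over all leaf labelings of all trees in $\mathcal T$. With probability $L/(\nu m)$, query $y_t$ and update this predictor.
   - Let $a_t$ be the weighted average of $f_t(e)^2$ over the experts. Set $q_t=\min\{1,\,r+\mu a_t\}$. Draw $Q_t\sim\mathrm{Bernoulli}(q_t)$ and query $y_t$ if $Q_t=1$.
   - Multiply the weight of each expert by $1+U_t(e)-\lambda f_t(e)^2$, where
$$U_t(e)=r^2f_t(e)^2z_tQ_t(1-q_t)/q_t^2 .$$
3. Return a tree minimizing the score $\hat\Phi_T$ defined below.

An expert gains weight when its estimate is noisy, and loses weight in proportion to the queries it asks for.

For each cell of $T$, let $n_{i,b}$ be the number of its examples and $A_{i,b}$ the sum of $z_tQ_t/q_t$ over them. For a vector $g$ of slopes $g_i\in[-s,s]$, put
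$$\varphi_{i,b}=s-(1-2b)g_i\in[0,2s],$$
$$\hat W_T(g)=\sum_{i,b}\Bigl[n_{i,b}\bigl(\omega(g_i)+bg_i\bigr)-\varphi_{i,b}A_{i,b}\Bigr].$$
Call $g$ *admissible* if $\sum_{i,b}n_{i,b}\varphi_{i,b}^2\le200\,mS^2/\nu$. The score is
$$\hat\Phi_T=\frac1m\min_{g\text{ admissible}}\hat W_T(g)+\hat\Xi_T,$$
where $\hat\Xi_T$ is $\Xi_T$ computed on the uniform sample. An empty minimum is $+\infty$.

> **Theorem 1.** Fix any sequence of $m$ examples with noise at most $2\nu$. With probability at least $1-\delta$, Algorithm 1 queries at most $CL\Lambda$ labels, and there is a number $Z$ such that
> $$\hat\Phi_T+Z\ge\Phi_T-65\tau\quad\text{for all }T\in\mathcal T,$$
> $$\hat\Phi_T+Z\le\Phi_T+65\tau\quad\text{whenever }\Phi_T\le2\Phi(\nu).$$
> In particular, the returned tree is $130\tau$-optimal for the fully labeled sequence.

*Proof.* See Appendix A.

By conditioning, Theorem 1 covers dependent and drifting sources, provided they do not react to the learner's queries. For i.i.d. data it also gives a guarantee for the underlying distribution.

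> **Theorem 2.** Let the examples be drawn i.i.d. from a distribution $P$ with noise at most $\nu$, and let $m\ge4L\Lambda_{\rm full}$. With probability at least $1-2\delta$, Algorithm 1 queries at most $CL\Lambda$ labels and returns a tree that is $170\tau$-optimal for $P$. The empirical minimizer on all $m$ labels has the same accuracy guarantee.

*Proof.* See Appendix B.

## V. Lower Bounds

Call a learner *blind* if it decides whether to query an instance before seeing it. Full sampling is blind. So is any strategy at a leaf that uses only the statistics of that leaf.

> **Theorem 3.** Let $\mathcal T$ consist of all trees with at most $k\ge2$ leaves on $d\ge16k$ binary attributes, and let $\delta\le\frac18$. Suppose that a learner makes at most $N$ queries and, for every distribution with noise at most $\nu$, returns a $(\tau/200)$-optimal tree with probability at least $1-\delta$. Put $L_0=k\ln(d/k)+\ln(1/\delta)$. Then:
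>
> (a) $N\ge cL_0\,\sigma^2/\tau^2$.
>
> (b) If the learner is blind, $N\ge cL_0\,\sigma_{\rm full}^2/\tau^2$.
>
> (c) If $d\ge k/u$, then $N\ge ck/u$.
>
> Parts (a) and (c) hold even if the learner knows the law of $X$ and chooses its query points freely.

*Proof.* See Appendix C.

**Remark 1.** This family has at most $(4d)^k$ members. Hence $L\asymp L_0$ whenever $d\ge\max\{16k^2,\ln(1/\nu)\}$. Up to a constant factor in the accuracy, the leading terms $L\sigma^2/\tau^2$ and $L\sigma_{\rm full}^2/\tau^2$ are then optimal in all of $\Phi,\nu,\tau,k,d,\delta$. For the term $1/u$, the upper bound and part (c) differ by the logarithmic factor $L/k$.

## VI. Query Rates of Splitting Criteria

Subsections A–C derive Table I and assume $\tau\le\nu/4$.

### A. Rate for the entropy

Let $\Phi(p)=-\frac p2\ln p-\frac{1-p}2\ln(1-p)$. The function $2s(p)-\ln(1/p)$ decreases from $1$ to $0$. With $x=|\ln(p/\nu)|$, this gives
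$$x/2\le|s(p)-s|\le(x+1)/2 .$$
Therefore $\Gamma(p)^2/p\le\nu e^{-x}(x+1)^2/4\le\nu$, while $\Gamma(2\nu)\ge\nu/3\ge\tau$. So
$$\sigma^2\asymp\nu,\qquad\sigma_{\rm full}^2\asymp\nu\ln^2(1/\nu),\qquad 1/u\asymp\ln(1/\tau)/\tau .$$

### B. Rate for the Gini index

For $\Phi(p)=2p(1-p)$ we have $\Gamma(p)=2\min\{p,\nu\}|p-\nu|$. Thus $\Gamma(p)^2/p\le4\nu^2$ and $\Gamma(1)\ge\nu$. So
$$\sigma^2\asymp\nu^2,\qquad\sigma_{\rm full}^2\asymp\nu,\qquad 1/u\asymp1/\tau .$$

### C. Rate for the Kearns–Mansour index

For $\Phi(p)=\sqrt{p(1-p)}$ we have $\Gamma(p)\le\Phi(\min\{p,\nu\})\le\sqrt p$. Also $s(2\nu)\le s/\sqrt2$, which gives $\Gamma(2\nu)\ge\Phi(\nu)/4\ge\tau$. So
$$\sigma^2\asymp\sigma_{\rm full}^2\asymp1,\qquad 1/u\asymp1/\tau^2 .$$

### D. Rate for a general criterion

> **Theorem 4.** Define
> $$\kappa(\nu)=\min\Bigl\{1,\ \sup_{0<p\le1}\min\Bigl\{\frac p\nu,\frac\nu p\Bigr\}\Bigl(\frac{s(p)}{s(\nu)}-1\Bigr)^2\Bigr\}.$$
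> For all sufficiently small $\tau$, the query rate $\Lambda/\Lambda_{\rm full}$ is within a factor $8$ of $\kappa(\nu)$. Every criterion has $\kappa(\nu)\ge\nu$. Moreover,
> $$\lim_{\nu\to0}\kappa(\nu)=0\quad\Longleftrightarrow\quad\lim_{p\to0}\frac{\Phi(2p)}{\Phi(p)}=2 .$$

*Proof.* See Appendix D.

**Remark 2.** Up to a constant, no criterion has a lower query rate than the Gini index. The last equivalence also exposes a conflict. A balanced split with one pure child removes the fraction $1-\Phi(2p)/(2\Phi(p))$ of the impurity of a leaf with minority fraction $p$. The boosting analysis of the square-root index in [16] rests on such relative gains staying bounded away from zero. By Theorem 4, every criterion with that property allows only a constant-factor saving of labels.

## VII. Selective Decision Tree Algorithm

Algorithm 1 enumerates $\mathcal T$, which is expensive for large trees. For the two-leaf trees given by a finite class $\mathcal F$ of splits, it needs $O(|\mathcal F|\log^4(1/\nu))$ counters and operations per example. It can therefore be run at each leaf of a growing tree. On i.i.d. streams the noise level need not be known.

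**Algorithm 2 (selective confidence tree).** The inputs are $\tau\le\Phi(\frac12)$ and $\delta$. Start from a single leaf. The $j$-th leaf created sets $\delta_j=\delta/(5j(j+1))$ and processes the examples routed to it as follows.

1. Query the first $\lceil\ln(1/\delta_j)/u\rceil$ labels. Let $\hat p$ be their minority fraction, and set $\nu=\min\{\frac12,2\hat p+2u\}$.
2. Run Algorithm 1 over $\mathcal F$, with parameters $\nu,\tau,\delta_j$, on the next $\lceil4L\Lambda_{\rm full}\rceil$ examples.
3. Expand the leaf with the returned split.

> **Theorem 5.** On an i.i.d. stream, with probability at least $1-\delta$, the following holds for every leaf that Algorithm 2 ever expands. Its split is $170\tau$-optimal for the distribution at the leaf. The leaf uses $O(L\Lambda_{\rm full})$ examples and $O(L\Lambda)$ labels. These quantities are evaluated at $\delta_j$ and at a value $\nu\in[p,\,4p+4u]$, where $p$ is the minority probability of the leaf.

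*Proof.* See Appendix E.

**Remark 3.** With the Gini index, a leaf sees $\Theta(L(p/\tau^2+1/\tau))$ examples and queries $O(L(p^2/\tau^2+1/\tau))$ of them. Apart from the term $L/\tau$, the number of labels is of the order of the number of mistakes that even the optimal leaf label makes on those examples.

## VIII. Conclusions and Future Works

The labels that selective sampling can save are determined by the chord slopes $\Phi(p)/p$ of the criterion. The optimal saving is available in one pass and for any order of arrival.

The results have limits. They are worst-case statements about impurity, and they do not say that the selective and the fully supervised greedy trees coincide. On arbitrary streams, the length and a bound on the noise must be supplied. Numerical thresholds must come from a finite set. The constants have not been optimized, and we report no experiments.

Open problems include closing the logarithmic gap in the term $1/u$, determining that term when there are few attributes, and treating more than two classes.

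## Appendix A. Proof of Theorem 1

We may assume $m>L\Lambda$. We write $\mathbb E_t$ for expectation given the past.

**Lemma 1.** Let $U_t\in[0,1]$ be adapted, and let $D_t\in[-1,1]$ be martingale differences. For $x>0$, each of the following fails with probability at most $e^{-x}$:

(i) $\sum U_t\le2\sum\mathbb E_tU_t+x$;

(ii) $\sum\mathbb E_tU_t\le2\sum U_t+2x$;

(iii) $\sum D_t\le\sum\mathbb E_tD_t^2+x$.

*Proof.* We have $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and $e^y\le1+y+y^2$ on $[-1,1]$. Hence the exponentials of $\sum(U_t-2\mathbb E_tU_t)$, $\sum(\frac12\mathbb E_tU_t-U_t)$ and $\sum(D_t-\mathbb E_tD_t^2)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 2.** With probability at least $1-2e^{-L}$, we have $\sum_tz_t\le K$.

*Proof.* By Lemma 1(i), the best labeled tree makes at most $5L$ mistakes on the examples used to update the predictor. Weighted Majority over $H$ classifiers makes at most $2.41(m^*+\log_2H)$ mistakes on a sequence where the best of them makes $m^*$ [15]. Here $H\le2^k|\mathcal T|\le e^L$, so the predictor makes at most $16L$ mistakes on its update examples. Since $z_t$ is determined by earlier coins, Lemma 1(ii) gives $\frac L{\nu m}\sum z_t\le34L$. ∎

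We now condition on the predictor's coins and assume $\sum z_t\le K$. All $z_t$ and $f_t(e)$ are then fixed.

**Lemma 3.** With probability at least $1-(2M+1)e^{-L}$, we have $\sum_tq_t\le CL\Lambda$, and every expert with $\sum_tf_t(e)^2\le\rho$ satisfies
$$\sum_tf_t(e)\,z_t\Bigl(\frac{Q_t}{q_t}-1\Bigr)\le\frac{27L}r .$$

*Proof.* Since $q_t\ge r$, we have $U_t(e)\in[0,1]$. Let $\bar U_t$ be its weighted average over the experts. Either $q_t=1$ or $q_t\ge\mu a_t$, so
$$\mathbb E_t\bar U_t=r^2a_tz_t\frac{1-q_t}{q_t}\le\frac{r^2z_t}\mu .$$
These conditional means sum to at most $L$. By Lemma 1(i), $\sum\bar U_t\le3L$.

The total weight starts below $e^L$ and is multiplied at time $t$ by $1+\bar U_t-\lambda a_t$. For $U\in[0,1]$ and $y\in[0,\frac12]$,
$$1+U-y\ge(1+U)(1-y)\ge e^{U/2-2y}.$$
Comparing the final weight of $e$ with the total weight gives
$$\tfrac12\sum_tU_t(e)-2\lambda\sum_tf_t(e)^2\le4L-\lambda\sum_ta_t. \tag{5}$$

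For the null expert, (5) yields $\sum a_t\le4\rho$. Therefore
$$\sum_tq_t\le rm+4\mu\rho=\frac{Ls}\tau+4\cdot34\cdot201\,L\Lambda\le CL\Lambda .$$

For an expert with $\sum f_t(e)^2\le\rho$, (5) yields $\sum U_t(e)\le12L$. Lemma 1(ii) then gives $\sum\mathbb E_tU_t(e)\le26L$. The variables $D_t=rf_t(e)z_t(Q_t/q_t-1)$ are martingale differences in $[-1,1]$, and $\mathbb E_tD_t^2=\mathbb E_tU_t(e)$. By Lemma 1(iii), $\sum D_t\le27L$. A union bound over the experts completes the proof. ∎

The next lemma connects the sampler with Definition 1.

**Lemma 4.** If $\Phi_T\le2\Phi(\nu)$, there is an admissible $g$ that attains the minimum in (4) at every nonempty leaf of $T$.

*Proof.* Put $B=S^2/\nu^2$. By (1),
$$(s-s(p))^2\le Bp\quad(\nu\le p\le1),\qquad s^2\le B. \tag{6}$$

Consider a leaf with $n$ examples, a fraction $p$ of positives, and $K_i$ mistakes of the predictor. Exchanging the two labels replaces $g_i$ by $-g_i$ and preserves $\varphi$. So we may assume $p\le\frac12$.

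If $p\le\nu$, take $g_i=s$. Otherwise take the left derivative of $\Phi$ at $p$. In both cases $g_i\in[0,s]$ is a supergradient of $\bar\Phi$ at $p$. In the second case
$$g_i\ge\frac{\Phi(2p)-\Phi(p)}p=2s(2p)-s(p),$$
so $s-g_i\le2(s-s(2p))$. By (6), $(s-g_i)^2\le8Bp$ in both cases.

Let $E_i=\sum_bn_{i,b}\varphi_{i,b}^2$. We claim that
$$E_i\le32Bn\Phi(p)/s+4BK_i. \tag{7}$$

Suppose first that $\Phi(p)\ge sp/2$. Since $n_{i,1}\le np+K_i$,
$$E_i\le n(s-g_i)^2+4s^2(np+K_i)\le12Bnp+4BK_i,$$
which implies (7).

Suppose instead that $s(p)<s/2$. By continuity, some $p_0\in(\nu,p)$ has $s(p_0)=s/2$. By (6), $p_0\ge s^2/(4B)$. Hence $\Phi(p)\ge\Phi(p_0)\ge s^3/(8B)$, and $E_i\le4s^2n\le32Bn\Phi(p)/s$.

Summing (7) over the leaves gives at most $64B\nu m+4BK=200\,mS^2/\nu$. ∎

For a tree $T$ and a distribution $P$, let $\zeta_T(P)$ be the unit vector with coordinates $\sqrt{P(X\to i,\,Y=y)}$.

**Lemma 5.** For any two distributions,
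$$|\Xi_T(P)-\Xi_T(P')|\le7S\,\|\zeta_T(P)-\zeta_T(P')\|_2 .$$
If $P'$ is the empirical distribution of $n$ independent draws from $P$, then with probability at least $1-Me^{-L}$,
$$\|\zeta_T(P)-\zeta_T(P')\|_2^2\le2L/n\quad\text{for all }T\in\mathcal T .$$

*Proof.* The function $\Xi$ is symmetric and Lipschitz. It is linear on $[0,u]$, equal to $\Gamma$ on $[u,\nu]$, and zero on $[\nu,\frac12]$. By (1), $0\le\Xi(p)\le S\sqrt p$.

On $[0,\nu]$ the function $\Xi$ is concave, so $\Xi'(p)\le\Xi(p)/p\le S/\sqrt p$. On $(0,u)$ its derivative is nonnegative. Almost everywhere on $(u,\nu)$,
$$\Xi'(p)\ge\frac{\Phi(2\nu)-\Phi(\nu)}\nu-s=-\frac{2\Gamma(2\nu)}\nu\ge-\frac{3S}{\sqrt p}.$$
Consequently $h(\theta)=\Xi(\sin^2\theta)$ satisfies $|h|\le S$ and $|h'|\le6S$ almost everywhere on $[0,\pi/2]$.

Write the two coordinates of leaf $i$ as $\ell_i(\cos\theta_i,\sin\theta_i)$. Then $\Xi_T=\sum_i\ell_i^2h(\theta_i)$. As a function of $\zeta$, this has squared gradient norm
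$$\sum_i\ell_i^2\bigl(4h(\theta_i)^2+h'(\theta_i)^2\bigr)\le40S^2$$
almost everywhere on the nonnegative part of the unit ball. That set is convex, so the first claim follows.

For the second claim we use the following result of Agrawal [17]. For $n$ draws from a distribution on $j$ points, and $0\le\beta<1$,
$$\mathbb E\exp\bigl(\beta n\,\mathrm{KL}(P'\|P)\bigr)\le(1-\beta)^{-(j-1)} .$$
Apply it to the leaf–label pairs, with $\beta=\frac12$ and $j\le2k$. The squared distance between the vectors of square roots is at most the KL divergence. Markov's inequality and $|\mathcal T|2^{2k}\le M$ complete the proof. ∎

*Proof of Theorem 1.* Let $i(t)$ be the leaf of $x_t$ in $T$, and define
$$W_T(g)=\sum_t\bigl(\omega(g_{i(t)})+g_{i(t)}y_t\bigr).$$
By (4), $W_T(g)\ge m\bar\Phi_T$, with equality for the vector of Lemma 4.

Let $Z=\frac sm\sum_tz_t$, and let $K_{i,b}$ be the sum of $z_t$ over cell $(i,b)$. Since $y_t=\hat y_t+(1-2\hat y_t)z_t$,
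$$W_T(g)-mZ-\hat W_T(g)=\sum_{i,b}\varphi_{i,b}(A_{i,b}-K_{i,b}). \tag{8}$$

Fix an admissible $g$. Round each $\varphi_{i,b}/(2s)$ up to the nearest $v_{i,b}\in\{2^{-j}:0\le j\le R\}$. Then $v_{i,b}^2\le\varphi_{i,b}^2/s^2+\nu$, so (1) gives $\sum n_{i,b}v_{i,b}^2\le\rho$.

Lemma 3 holds for all experts simultaneously. Apply it to the expert with values $\pm v_{i,b}$, whose signs are those of $A_{i,b}-K_{i,b}$. It shows that (8) has absolute value at most $2s\cdot27L/r=54\tau m$.

The uniform sample is i.i.d. from the empirical distribution of the stream. By Lemma 5,
$$|\hat\Xi_T-\Xi_T|\le7S\sqrt{2/\Lambda}\le10\tau .$$
Together with (3), these bounds give the first inequality of the theorem. With Lemma 4 they give the second. By (2), the second inequality applies to an optimal tree, so the output is $130\tau$-optimal.

Two more applications of Lemma 1(i) bound the number of queries by
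$$\lceil L\Lambda\rceil+(2L/\nu+L)+\Bigl(2\sum q_t+L\Bigr)\le CL\Lambda .$$
The total failure probability is at most $(3M+5)e^{-L}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Primes denote quantities under the empirical distribution of all $m$ examples. Since $\nu m\ge4L$, the Chernoff bound shows that the empirical noise exceeds $2\nu$ with probability at most $e^{-\nu m/3}\le e^{-L}$. Except with probability $2\delta$, the conclusions of Theorem 1 therefore hold, and by Lemma 5,
$$\|\zeta_T-\zeta_T'\|_2^2\le\frac1{2\Lambda_{\rm full}},\qquad|\Xi_T-\Xi_T'|\le5\tau\qquad\text{for all }T .$$

For $|g|\le s$, both $\omega(g)$ and $\omega(g)+g$ lie in $[0,s]$, because $0\le\bar\Phi(p)\le s\min\{p,1-p\}$. By (4), $\sqrt{\bar\Phi_T}$ is thus a minimum of $\sqrt s$-Lipschitz seminorms of $\zeta_T$. Hence
$$\Bigl|\sqrt{\bar\Phi_T}-\sqrt{\bar\Phi_T'}\Bigr|\le\sqrt{s/\Lambda_{\rm full}}\le\frac\tau{\sqrt{\Phi(\nu)}} .$$
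Using (3) and $\tau\le\Phi(\nu)$, we obtain
$$|\Phi_T-\Phi_T'|\le\tau\Bigl(7+2\sqrt{\min\{\Phi_T,\Phi_T'\}/\Phi(\nu)}\Bigr).$$

For a tree that is optimal under $P$, the right side is at most $9\tau$ by (2). An empirically $130\tau$-optimal tree has $\Phi_T'\le132\,\Phi(\nu)$, so for it the right side is at most $30\tau$. Every such tree is therefore $170\tau$-optimal for $P$. ∎

## Appendix C. Proof of Theorem 3

Put $n=k-1$. The *density* of a region is its conditional probability of label $1$. The *outer leaf* of a tree is the leaf reached by the zero vector, and the path to it is the *zero path*.

### A. The distributions for parts (a) and (b)

Let $D=\lfloor d/n\rfloor\ge16$. Form $n$ groups of $D$ attributes $x_{i,j}$. Any remaining attributes are always zero.

With probability $1-2\alpha$, an example is a background example and equals the zero vector. With probability $2\alpha/n$, it belongs to group $i$. In that case the attributes of group $i$ are independent fair bits and all others are zero. We reveal the group to the learner, which can only help it.

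For a hidden vector $J\in\{1,\dots,D\}^n$, an example of group $i$ has density $p^+$ if $x_{i,J_i}=1$, and density $p^-=2p-p^+$ otherwise. The background density does not depend on $J$.

To choose the parameters, fix $a$ with $G:=\Gamma(a)\ge\tau$, and let $a_1=\min\{a,\nu\}/2$. Write $\chi=(p^+-p)^2/p$.

*Case A: $\Gamma(a_1)\ge G/4$.* This includes every $a\le\nu$, since $\Gamma(x)=\Phi(x)-sx$ is concave on $[0,\nu]$.

Let $\ell=\lfloor G/\tau\rfloor$. Among the points $a_1(j/\ell)^2$, $0\le j\le\ell$, two consecutive ones $p^+<p$ satisfy $\Gamma(p)-\Gamma(p^+)\ge\tau/4$. Take $\alpha=\frac14$ and background density $2\nu-p$. The overall density is $\nu$, and $p^-\le\nu$. Also $\chi\le p\le\frac14$ and $\chi\le4a_1/\ell^2$.

*Case B: $a>\nu$ and $\Gamma(\nu/2)<G/4$.* Take
$$p=\min\{a,\tfrac12\},\qquad p^+=p\Bigl(1+\frac\tau{2G}\Bigr),\qquad\alpha=\frac\nu{4p},$$
and background density $0$. The overall density is $\nu/2$, and $p^-\ge\nu/2$.

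In both cases the constant prediction $0$ has error at most $\nu$, and
$$\chi\le\tfrac14,\qquad\chi\le\frac{8a\tau^2}{G^2},\qquad2\alpha\chi\le\frac{8\nu\tau^2}{G^2}. \tag{9}$$

### B. A good tree reveals most of $J$

Fix $T\in\mathcal T$. Every leaf other than the outer one leaves the zero path at some attribute. If the leaf has positive mass, it lies inside the group of that attribute, and its density is between $p^+$ and $p^-$.

It follows that the density $p_{\rm out}$ of the outer leaf lies in $[\nu,1)$ in Case A, and in $(0,\nu/2]$ in Case B. Let $g$ be a supergradient of $\Phi$ at $p_{\rm out}$, and set
$$\psi(x)=\Phi(p_{\rm out})+g(x-p_{\rm out})-\Phi(x).$$
This function is convex, nonnegative, and zero at $p_{\rm out}$. On the interval between $p^-$ and $p^+$ it is therefore largest at $p^+$.

Put $\gamma=\psi(p^+)-\psi(p)$. We claim that $\alpha\gamma\ge\tau/16$.

In Case A, $g\le s(p_{\rm out})\le s$. So $\gamma\ge\Gamma(p)-\Gamma(p^+)\ge\tau/4$.

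In Case B, concavity gives
$$g\ge\frac{\Phi(\nu)-\Phi(\nu/2)}{\nu/2}=s-\frac{2\Gamma(\nu/2)}\nu\ge s(a)+\frac G{2\nu}.$$
Also $\Phi(p^+)-\Phi(p)\le s(a)(p^+-p)$. This follows from the monotonicity of $s(\cdot)$ when $p=a$, and the left side is nonpositive when $p=\frac12$. Hence $\gamma\ge p\tau/(4\nu)$, which proves the claim.

For every tree $T'$,
$$\Phi_{T'}=A-\sum_{\text{leaves of }T'}(\text{mass})\cdot\psi(\text{density}),$$
where $A$ does not depend on $T'$. For the decision list that tests $x_{1,J_1},\dots,x_{n,J_n}$, the sum is at least $\alpha\psi(p^+)$.

For $T$, the outer leaf contributes zero. Let $n_i$ be the number of leaves that leave the zero path at an attribute of group $i$, so $\sum n_i\le n$. Call group $i$ *solved* if $n_i=1$ and that attribute is $x_{i,J_i}$. The groups contribute as follows.

- A solved group contributes $\frac\alpha n\psi(p^+)$.
- An unsolved group with $n_i=1$ contributes $\frac\alpha n(\psi(p^+)-\gamma)$.
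- If $n_i\ge2$, its leaves have total mass at most $\frac{2\alpha}n(1-2^{-n_i})\le\frac{3\alpha n_i}{4n}$.

Since $\gamma\le\psi(p^+)$, every unsolved group contributes at most $\frac{\alpha n_i}n(\psi(p^+)-\gamma/4)$. If at most $n/2$ groups are solved, the excess impurity of $T$ is therefore at least $\alpha\gamma/8\ge\tau/128$.

So a successful learner yields an estimate $\hat J$ that agrees with $J$ in more than $n/2$ coordinates, with probability at least $1-\delta$.

### C. Information per query

Pad the learner so that it makes exactly $N$ queries. First compare $J\equiv1$ with $J\equiv2$. With $\Delta=p^+-p$, the Hellinger affinity between the two laws of any answer is at least
$$\sqrt{p^2-\Delta^2}+\sqrt{(1-p)^2-\Delta^2}\ge1-2\chi\ge e^{-4\chi}.$$
By induction on the queries, the two transcripts have affinity at least $e^{-4\chi N}$. The two success events for $\hat J$ are disjoint, so this affinity is at most $2\sqrt\delta$. Thus
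$$8\chi N\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta\ge\ln2. \tag{10}$$

Next draw $J$ uniformly. Compare with the model in which every group has constant density $p$. Each query adds at most $\Delta^2/(p(1-p))\le2\chi$ to the KL divergence. In the comparison model $\hat J$ is independent of $J$, and it succeeds with probability at most $2^nD^{-n/2}\le D^{-n/4}$. The data-processing inequality gives
$$2\chi N\ge\tfrac78\cdot\tfrac n4\ln D-\ln2 .$$
Combined with (10), this gives $\chi N\ge cL_0$. Part (a) follows from (9) by taking the supremum over $a$.

A blind learner can be simulated from $N$ i.i.d. labeled examples, since the law of $X$ is known. Each example falls in some group with probability $2\alpha$. Both estimates above then hold with $2\alpha\chi$ in place of $\chi$. Taking $a=1$ in (9) gives $N\ge cL_0\Phi(\nu)^2/(\nu\tau^2)$. Together with (a), this proves (b).

### D. Part (c)

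If $u>1/20$, the claim follows from (a), because $\sigma\ge\tau$. Otherwise let $D=\lfloor1/u\rfloor\ge20$. Let $X$ be uniform on $nD$ unit vectors, arranged in $n$ groups of size $D$. One uniformly chosen point in each group is positive, and all other points are negative. A decision list has zero error and zero impurity.

The zero path of any tree separates at most $n$ points from the outer leaf. Suppose that at least $n/2$ positive points remain in that leaf. Then its mass is at least $\frac12$ and its density lies in $[u/2,\frac12]$, so the impurity is at least $\tau/4$.

Count the separated points as at most $n$ further queries. A successful learner then finds at least $7n/16$ positive points in expectation, using at most $N+n$ queries.

A query to a group with fewer than $D/2$ earlier queries finds a new positive point with conditional probability at most $2/D$. At most $2(N+n)/D$ groups receive $D/2$ or more queries. Therefore $4(N+n)/D\ge7n/16$, which gives $N\ge nD/20$. ∎

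## Appendix D. Proof of Theorem 4

Let $\sigma_0^2=\sup_{p>0}\Gamma(p)^2/p$. Then $\kappa(\nu)=\min\{1,\nu\sigma_0^2/\Phi(\nu)^2\}$. As $\tau\to0$, we have $\sigma^2\uparrow\sigma_0^2$ and $u\to0$.

If $\sigma_0=\infty$, then eventually $\Lambda=\Lambda_{\rm full}$, and $\kappa=1$. Otherwise,
$$\tau^2/u=(\Gamma(u)+su)^2/u\le2\sigma_0^2+2s^2u .$$
For small $\tau$, both $\tau^2\Lambda/\sigma_0^2$ and $\tau^2\Lambda_{\rm full}/\max\{\sigma_0^2,\Phi(\nu)^2/\nu\}$ then lie in $[\frac12,4]$. This proves the first claim.

The choice $p=1$ gives $\kappa(\nu)\ge\nu$. The choice $p=2\nu$ gives
$$\kappa(\nu)\ge\frac12\Bigl(1-\frac{\Phi(2\nu)}{2\Phi(\nu)}\Bigr)^2,$$
which proves the forward implication.

For the converse, fix $\varepsilon\in(0,\frac14]$. Choose $p_0\le\frac12$ such that $s(p)\le2^\varepsilon s(2p)$ for all $p\le p_0$. Let $\nu\le p_0$.

For $p\le p_0$, put $j=\lceil|\log_2(p/\nu)|\rceil$. Then $s(p)/s(\nu)\in[2^{-\varepsilon j},2^{\varepsilon j}]$. The corresponding term in $\kappa$ is at most
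$$2^{1-j}(2^{\varepsilon j}-1)^2\le2\varepsilon^2j^22^{-j/2}\le C\varepsilon^2 .$$
For $p>p_0$ the term is at most $\nu/p_0$. Hence $\limsup_{\nu\to0}\kappa(\nu)\le C\varepsilon^2$, and $\varepsilon$ was arbitrary. ∎

## Appendix E. Proof of Theorem 5

Condition on the history at the creation of the $j$-th leaf. The examples later routed to it are i.i.d. from the distribution at that leaf.

In step 1, apply Lemma 1(ii) to each of the two classes, and Lemma 1(i) to the minority class. Except with probability $3\delta_j$,
$$p\le2\hat p+2u,\qquad\hat p\le2p+u .$$
Hence $\max\{p,u\}\le\nu\le4p+4u$. The noise at the leaf is at most $p\le\nu$, and $\tau\le\Phi(\nu)$.

Theorem 2 therefore applies to the fresh examples of step 2, and it fails with probability at most $2\delta_j$. Step 1 adds $O(L/u)$ examples and labels. Finally, $\sum_j5\delta_j=\delta$. ∎
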